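\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\calA}{{\mathcal A}}
\newcommand{\calB}{{\mathcal B}}
\newcommand{\calE}{{\mathcal E}}
\newcommand{\calG}{{\mathcal G}}
\newcommand{\calP}{{\mathcal P}}
\newcommand{\calV}{{\mathcal V}}
\newcommand{\calX}{{\mathcal X}}
\newcommand{\bp}{{\mathbf p}}
\newcommand{\vin}{v^{\rm in}}
\newcommand{\vout}{v^{\rm out}}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem*{problemprime}{Problem 1$'$}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\Large\bfseries Uniqueness of Optimal Transport Schedules on General Networks with Departure--Arrival Constraints and Nodal Capacities}
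\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study optimal transport (OT) on a network with prescribed departure--arrival (DA) times and bounded nodal flow rates, where crossing an edge $e$ in time $\tau$ costs $w(e)/\tau$. Dong, Johansson and Karlsson obtained uniqueness of the optimal schedule on line graphs. For independent DA constraints, we determine all weighted directed graphs on which the optimal flow is unique for every choice of DA profiles and capacities. For atomless profiles, these are the graphs whose node-split graph has no cycle that is balanced for the lengths $\sqrt{w(e)}$ and has no shortcut. We also give the exact criterion when atoms are allowed at non-adjacent terminals. In particular, uniqueness holds on every graph for almost every choice of weights. When it fails, we describe all minimizers. For coupled DA constraints, we prove uniqueness and purity for any number of prescribed routes sharing nodes, provided the DA laws charge no strictly decreasing set. This hypothesis cannot be omitted, even with one intermediate node.
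\end{abstract}

\section{Introduction}

In a static minimum-cost flow problem, two optimal flows differ by a sum of cycles of zero cost~\cite{amo}. Uniqueness can therefore be certified by inspecting the network. This argument breaks down when mass moves in continuous time and chooses its own speed. The time-expanded network is then a continuum. Its cycles can wind many times through the physical network at varying speeds, and a circulation on it need not contain any cycle. Yet uniqueness matters in scheduling, since without it the load predicted on a link depends on the solver as well as on the data.

\emph{Optimal transport} (OT) with a bound on the flow rate through a point was studied by Stephanovitch, Dong and Georgiou~\cite{sdg}. The same authors turned it into a multi-marginal problem by treating the crossing time as a variable~\cite{dsg}. Dong, Johansson and Karlsson~\cite{djk} carried this model to networks with \emph{departure--arrival} (DA) constraints. Their uniqueness results \cite[Theorems 1, 2 and 4]{djk} concern a line graph. For general graphs they formulate the problem \cite[Problem 3]{djk} and solve its entropic regularization. We know of no earlier uniqueness theorem for the unregularized problem with a choice of routes. The argument for line graphs does not extend, because it shows that mass cannot split, whereas an optimal flow may well split at a junction.

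The present work treats arbitrary directed graphs, with several sources and sinks and time-varying capacities, in both regimes of~\cite{djk}.
\begin{enumerate}
\item[i)] \emph{Independent DA constraints.} Any two optimal flows differ by a superposition of constant-speed exchanges along finitely many \emph{taut circuits}, which are read off from the lengths $\sqrt{w(e)}$ (Theorem~\ref{thm:structure}). The optimal flow is unique for all data \emph{if and only if} there is no taut circuit (Theorem~\ref{thm:unique}). This is our main result. It gives uniqueness for generic weights on every graph, and it contains \cite[Theorem 2]{djk} (Corollary~\ref{cor:generic}).
\item[ii)] \emph{Coupled DA constraints.} With one route per origin--destination pair, the minimizer is unique, pure and monotone if the DA laws charge no antichain (Theorem~\ref{thm:coupled}). This covers laws with a density and atomless first-in-first-out timetables. It also supplies a hypothesis that is missing from \cite[Theorem 4]{djk}, see Remark~\ref{rem:antichain}.
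\end{enumerate}
The key to i) is a conflict between two properties of dual prices. Along a chain of cost-neutral modifications the speed is constant, so the price increases with time. At a fixed location the price decreases with time, since slower travel is cheaper. Hence such a chain cannot come back to a location at a different time, and the continuum problem reduces to the cycles of a finite graph.

Several ingredients are borrowed. Node splitting and cycle decomposition are classical~\cite{amo}, as is reading cycles off a stationary Markov chain~\cite{kalp}. Potentials and augmenting cycles for continuous-time flows with fixed transit times are developed in~\cite{kn}. Uniqueness of non-deterministic transport plans is linked to acyclic supports in~\cite{akm,bc}. Asking which networks give uniqueness for all data follows Milchtaich~\cite{milch} and Meunier and Pradeau~\cite{mp}, who study static congestion games. The proof of ii) adapts the crossing lemma of Aubry and Le Daeron~\cite{ald}. The closest general results for ii) are those of Kim and Pass~\cite{kp} and Pass and Vargas-Jim\'enez~\cite{pv}, which produce Monge solutions over an absolutely continuous marginal. Our DA laws may be singular.

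Section~\ref{sec:setup} fixes notation and recalls duality. Sections~\ref{sec:ind} and~\ref{sec:coupled} treat the two regimes. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} states what remains open.

\section{Problem setup and background}\label{sec:setup}

\subsection{Networks, paths and plans}

Let $\calG=(\calV,\calE)$ be a finite directed graph with weights $w(e)>0$. Parallel edges and directed cycles are allowed. Time runs over $I=[0,t_f]$. The \emph{length} of an edge is $\ell_e:=\sqrt{w(e)}$. Entering $e$ at time $s$ and leaving it at time $t$ costs
\[
c_e(s,t):=\frac{\ell_e^2}{t-s}\quad\text{if }s<t,\qquad c_e(s,t):=+\infty\quad\text{otherwise}.
\]
Strict convexity of $1/\tau$ gives the Monge inequality
\begin{equation}\label{eq:monge}
c_e(s,t')+c_e(s',t)<c_e(s,t)+c_e(s',t')\qquad\text{for } s<s'<t'<t.
\end{equation}
Each node $v$ has a capacity $r_v\in L^1(I)$, $r_v\ge0$, for the traffic passing through it. A node may thus be closed during part or all of the horizon.

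The \emph{split graph} has two \emph{ports} for each node $v$, an entry port $\vin$ and an exit port $\vout$. We write $\calX$ for the set of ports. There are two kinds of \emph{arcs}. Each edge $e$ from $u$ to $v$ is an arc from $u^{\rm out}$ to $\vin$, of length $\ell_e$. Each node $v$ gives a \emph{gate} from $\vin$ to $\vout$, of length $0$.

A \emph{path} $\bp$ is a directed walk in the split graph from an exit port to an entry port, with no repeated port. If it has nodes $v_0,\dots,v_m$ and edges $e_1,\dots,e_m$, its cost is
\[
c^{(\bp)}(t_0,\dots,t_m):=\sum_{i=1}^m c_{e_i}(t_{i-1},t_i).
\]
A \emph{plan} on a family $\calP$ of paths assigns to each $\bp\in\calP$ a finite measure $\pi^{(\bp)}\ge0$ on $I^{m+1}$. Its cost is $\sum_\bp\int c^{(\bp)}d\pi^{(\bp)}$. It \emph{respects the capacities} if, for each $v$, the crossing-time marginals at $v$ of the paths having $v$ as an intermediate node add up to at most $r_v\,dt$.

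\subsection{Duality}

We use the following standard fact. We never need the supremum in it to be attained.

\begin{lemma}[\bf\textit{No duality gap}]\label{lem:dual}
Let $K,Y$ be compact metric spaces and $A:C(Y)\to C(K)$ a bounded linear map. Let $\calB$ be a nonempty, convex, weak-$*$ compact set of signed measures on $Y$. Let $c:K\to(0,+\infty]$ be lower semicontinuous. Then
\[
\min\Big\{\int c\,d\pi \;\Big|\; \pi\ge0,\ A^*\pi\in\calB\Big\}
=\sup\Big\{\min_{b\in\calB}\int\phi\,db\;\Big|\;\phi\in C(Y),\ A\phi\le c\Big\},
\]
and the minimum is attained when it is finite.
\end{lemma}

\begin{proof}
The Fenchel--Rockafellar theorem \cite[Chapter III]{et} states that
$\inf(f+g\circ A)=\max_\pi\{-f^*(-A^*\pi)-g^*(\pi)\}$
for proper lower semicontinuous convex $f,g$, provided $f(0)$ is finite and $g$ is finite and continuous at $0$. Take $f(\phi)=\max_{b\in\calB}\int(-\phi)\,db$. Take $g(u)=0$ if $u\le c$ and $g(u)=+\infty$ otherwise. Since $\inf c>0$, $g$ vanishes near $0$. Now $f^*(-b)$ is $0$ for $b\in\calB$ and $+\infty$ otherwise, while $g^*(\pi)$ is $\int c\,d\pi$ for $\pi\ge0$ and $+\infty$ otherwise.
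\end{proof}

\subsection{A condition for uniqueness}

Fix a set $\calA\subseteq\calX$ of ports at which the DA profiles will be allowed to have atoms. We assume that
\begin{equation}\label{eq:A}
\text{no edge has both of its ends in }\calA. \tag{A}
\end{equation}
The choice $\calA=\emptyset$ corresponds to atomless profiles. If no edge leads directly from a source to a sink, we may put into $\calA$ the exit ports of all sources and the entry ports of all sinks. This allows arbitrary profiles.

A \emph{chain} is a sequence $C=(x_0,a_1,x_1,\dots,a_k,x_k)$ in which the arc $a_i$ joins the ports $x_{i-1}$ and $x_i$. Put $\epsilon_i=+1$ if $a_i$ points from $x_{i-1}$ to $x_i$, and $\epsilon_i=-1$ otherwise. The \emph{heights} of $C$ are $h_0=0$ and $h_i=h_{i-1}+\epsilon_i\ell_{a_i}$.

\begin{definition}[\bf\textit{Taut circuit}]\label{def:taut}
A chain with $k\ge2$ distinct arcs is a \emph{taut circuit} if the following hold.
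\begin{enumerate}
\item[(T1)] It is balanced: $h_k=0$.
\item[(T2)] It is a \emph{cycle} or a \emph{link}. In a cycle, $x_k=x_0$ and $x_0,\dots,x_{k-1}$ are distinct. In a link, $x_0,\dots,x_k$ are distinct, $x_0,x_k\in\calA$, and $h_1,\dots,h_{k-1}$ are all positive or all negative.
\item[(T3)] It has no shortcut: every edge $e\in\calE$ from some $x_i$ to some $x_j$ satisfies $\ell_e\ge h_j-h_i$.
\end{enumerate}
\end{definition}

There are finitely many taut circuits, and they depend only on $\calG$, $w$ and $\calA$. Each contains an edge, since distinct gates share no port.

\section{Independent DA constraints: uniqueness on general graphs}\label{sec:ind}

Each node $v$ now carries a departure profile $\mu_v$ and an arrival profile $\nu_v$. These are finite nonnegative measures on $I$. The node is a \emph{source} if $\mu_v\neq0$ and a \emph{sink} if $\nu_v\ne0$, and it may be both. The data $(\mu,\nu,r)$ are \emph{admissible} if $\mu_v$ is atomless whenever $\vout\notin\calA$, and $\nu_v$ is atomless whenever $\vin\notin\calA$. The following is the all-path form of \cite[Problem 3]{djk}.

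\begin{problem}[\bf\textit{Independent DA on a network}]\label{prob:path}
Among plans on the family of all source-to-sink paths that respect the capacities, minimize the cost subject to two constraints at each node $v$. The departure-time marginals of the paths starting at $v$ add up to $\mu_v$. The arrival-time marginals of the paths ending at $v$ add up to $\nu_v$.
\end{problem}

Two particles that meet at a node can trade the remainders of their journeys, and this has no effect on any edge. We therefore record a plan by its \emph{flow}: for each edge $e$, the total joint distribution $\gamma_e$ of entry and exit times. Let $P_1,P_2$ denote the two marginals of a measure on $I^2$.

\begin{problemprime}[\bf\textit{Flow form}]
Minimize $J(\gamma):=\sum_e\int c_e\,d\gamma_e$ over measures $\gamma_e\ge0$ on $I^2$ and $0\le\sigma_v\le r_v\,dt$, subject to
\begin{equation}\label{eq:cons}
\sum_{e\text{ into }v}P_2\gamma_e=\nu_v+\sigma_v,\qquad
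\sum_{e\text{ out of }v}P_1\gamma_e=\mu_v+\sigma_v,\qquad v\in\calV.
\end{equation}
\end{problemprime}

A \emph{move} is a triple $(a,s,t)$, where $a$ is an arc, $s,t\in I$, and $s=t$ if $a$ is a gate. If $a$ points from $x$ to $y$, the \emph{endpoints} of the move are $(x,s)$ and $(y,t)$. We view a flow as one measure $\gamma$ on moves, by placing $\gamma_e$ on the edge $e$ and $\sigma_v$ on the gate of $v$.

\subsection{Existence}

\begin{proposition}[\bf\textit{Existence and equivalence}]\label{prop:exist}
If one of Problems~\ref{prob:path} and~1$'$ has finite value, then both have minimizers and the values agree. The optimal flows are exactly the flows of optimal plans.
\end{proposition}

\begin{proof}
A feasible plan has a feasible flow of the same cost. Apply Lemma~\ref{lem:dual} with $K=\calE\times I^2$, $Y=\calX\times I$, and
\[
A\phi(e,s,t)=\phi_y(t)-\phi_x(s)\qquad\text{for an edge $e$ from $x$ to $y$.}
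\]
Let $\calB$ consist of the measures equal to $\nu_v+\sigma_v$ at $\vin$ and to $-\mu_v-\sigma_v$ at $\vout$, with $0\le\sigma_v\le r_v\,dt$. The lemma gives an optimal flow. It remains to show that every optimal flow $\gamma$ comes from a plan.

Release particles according to $(\mu_v)$. A particle at $(\vout,s)$ draws an edge move from the conditional distribution of $\gamma$ given that starting point. A particle at $(\vin,t)$ stops with probability $\frac{d\nu_v}{d(\nu_v+\sigma_v)}(t)$, and otherwise crosses the gate. By \eqref{eq:cons} and induction on $n$, the first $n$ moves of the particles have total distribution at most $\gamma$. As $\gamma$ is finite, almost every particle stops. The stopping distribution is at most $(\nu_v)$, and equals it because \eqref{eq:cons} gives $\sum_v\mu_v(I)=\sum_v\nu_v(I)$. The particles thus form a feasible flow below $\gamma$. It equals $\gamma$, since costs are positive and $\gamma$ is optimal.

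Suppose a particle visits some port at two times $t<t'$, and take its first such repetition. Delete the part of the walk in between. At an exit port, enter the next edge at $t$ instead of $t'$. At an entry port, leave the previous edge at $t'$ instead of $t$. This lowers the cost, keeps the departure and the arrival, and adds no gate crossing. So almost every particle follows a path.
\end{proof}

\subsection{Monotonicity and conservation of speed}

In this subsection we fix two optimal flows $\gamma,\gamma'$ of finite cost and put $\delta:=\gamma'-\gamma$.

\begin{lemma}[\bf\textit{Asymptotic prices}]\label{lem:prices}
There are functions $\phi^n_x\in C(I)$, for $x\in\calX$ and $n\ge1$, such that
\begin{equation}\label{eq:feas}
\phi^n_y(t)-\phi^n_x(s)\le c_e(s,t)\qquad\text{for every edge $e$ from $x$ to $y$ and all $s,t\in I$,}
\end{equation}
and such that $\gamma_e$, $\gamma'_e$ $(e\in\calE)$ and $|\delta|$ are concentrated on tight moves. Here a move from $(x,s)$ to $(y,t)$ is \emph{tight} if its cost is finite and equals $\lim_n[\phi^n_y(t)-\phi^n_x(s)]$, the cost of a gate move being $0$.
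\end{lemma}

\begin{proof}
Put $\lambda_v=\phi_{\vout}-\phi_{\vin}$. The dual objective in the preceding proof is
\[
D(\phi)=\sum_v\Big(\int\phi_{\vin}\,d\nu_v-\int\phi_{\vout}\,d\mu_v-\int\lambda_v^+r_v\,dt\Big).
\]
Identifying $\sigma_v$ with its density, we get from \eqref{eq:cons}
\[
J(\gamma)-D(\phi)=\sum_e\int(c_e-A\phi)\,d\gamma_e+\sum_v\int\big(\lambda_v^+(r_v-\sigma_v)+\lambda_v^-\sigma_v\big)\,dt,
\]
and likewise for $\gamma'$. All terms are nonnegative, so they tend to $0$ along a maximizing sequence $\phi^n$. Since $|\sigma'_v-\sigma_v|\le\min\{\sigma_v+\sigma_v',\,2r_v-\sigma_v-\sigma_v'\}$, we also have $\int|\lambda^n_v|\,|\sigma'_v-\sigma_v|\,dt\to0$. Pass to a subsequence along which these $L^1$ limits hold almost everywhere.
\end{proof}

The \emph{pace} of an edge move $(e,s,t)$ is its inverse speed $q=(t-s)/\ell_e$. Its cost is then $\ell_e/q$. Let $Q(x,t)$ be the set of paces of the tight edge moves that have $(x,t)$ as an endpoint.

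Let such a move use the edge $e$ and have pace $q$, and let $t+d\in I$. Moving its endpoint from $t$ to $t+d$ and applying \eqref{eq:feas}, we obtain
\begin{subequations}\label{eq:onesided}
\begin{align}
\limsup_n\,[\phi_x^n(t+d)-\phi_x^n(t)]&\le\frac{-d}{q\,(q+d/\ell_e)}&&\text{if $x$ is an entry port and $d>-q\ell_e$,}\label{eq:entry}\\
\liminf_n\,[\phi_x^n(t+d)-\phi_x^n(t)]&\ge\frac{-d}{q\,(q-d/\ell_e)}&&\text{if $x$ is an exit port and $d<q\ell_e$.}\label{eq:exit}
\end{align}
\end{subequations}

\begin{lemma}[\bf\textit{Monotonicity}]\label{lem:mono}
\textup{(a)} If $(e,s,t)$ and $(e,s',t')$ are tight edge moves and $s<s'$, then $t\le t'$.

\textup{(b)} If $t<t'$ and $Q(x,t)$, $Q(x,t')$ are nonempty, then $\limsup_n[\phi^n_x(t')-\phi^n_x(t)]<0$.
\end{lemma}

\begin{proof}
Tightness and \eqref{eq:feas} give $c_e(s,t)+c_e(s',t')\le c_e(s,t')+c_e(s',t)$. If $t'<t$, this contradicts \eqref{eq:monge}, which proves (a). For (b), apply \eqref{eq:entry} at $t$ with $d=t'-t$, or \eqref{eq:exit} at $t'$ with $d=t-t'$.
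\end{proof}

\begin{lemma}[\bf\textit{Conservation of speed}]\label{lem:pace}
There is a countable set $N\subset I$ with the following property. Let $t\notin N$, $q\in Q(x,t)$ and $\tilde q\in Q(y,t)$. If $x=y$, or if $(x,t)$ and $(y,t)$ are the endpoints of a tight gate move, then $q=\tilde q$.
\end{lemma}

\begin{proof}
Suppose that, for some ports $x,y$, uncountably many $t$ admit such a pair with $q\neq\tilde q$. Choose one triple $(t,q,\tilde q)$ for each of these times. An uncountable subset of $\mathbb R^3$ contains one of its accumulation points. So among the chosen triples we find $(t_j,q_j,\tilde q_j)\to(t,q,\tilde q)$ with $t_j\ne t$. Put
\[
R^n_{x,j}:=\frac{\phi^n_x(t_j)-\phi^n_x(t)}{t_j-t}.
\]
For large $j$, apply \eqref{eq:onesided} once at $t$ with pace $q$, and once at $t_j$ with pace $q_j$. The two bounds have opposite directions. They confine all limit points of $(R^n_{x,j})_n$ between two numbers that tend to $-1/q^2$ as $j\to\infty$. The same holds at $y$, so
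\[
\lim_j\limsup_n\big|R^n_{x,j}+q^{-2}\big|=0=\lim_j\limsup_n\big|R^n_{y,j}+\tilde q^{-2}\big|.
\]
For each $j$ we have $R^n_{x,j}-R^n_{y,j}\to0$, because either $x=y$ or the gate is tight at both $t$ and $t_j$. Hence $q=\tilde q$, a contradiction.
\end{proof}

Let $C$ be a chain, and let $\theta\in I$ and $q>0$ be such that all the times $t_i:=\theta+qh_i$ lie in $I$. The \emph{timed chain} $C(\theta,q)$ consists of the moves on $a_i$ with endpoints $(x_{i-1},t_{i-1})$ and $(x_i,t_i)$. All its edge moves have pace $q$. We call it tight if all its moves are tight.

\begin{lemma}[\bf\textit{No return at a different time}]\label{lem:return}
If $C(\theta,q)$ is tight, then $C$ satisfies \textup{(T3)}. If moreover $x_i=x_j$ and $Q(x_i,t_i)$, $Q(x_j,t_j)$ are nonempty, then $t_i=t_j$ and $h_i=h_j$.
\end{lemma}

\begin{proof}
Summing the tightness relations along the chain gives
\begin{equation}\label{eq:along}
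\lim_n\,[\phi^n_{x_j}(t_j)-\phi^n_{x_i}(t_i)]=\frac{h_j-h_i}{q}=\frac{t_j-t_i}{q^2}\qquad\text{for all }i,j.
\end{equation}
If $e$ leads from $x_i$ to $x_j$ and $h_j>h_i$, then \eqref{eq:feas} yields $(h_j-h_i)/q\le\ell_e^2/(q(h_j-h_i))$. This is (T3). If $x_i=x_j$ and, say, $t_i<t_j$, then the limit \eqref{eq:along} is positive, contrary to Lemma~\ref{lem:mono}(b).
\end{proof}

\subsection{Structure of the optimal set}

For a taut circuit $C$, let $\chi^\pm_{C,\theta,q}$ be the sum of the unit masses at the moves of $C(\theta,q)$ with $\epsilon_i=\pm1$. By (T1), $\chi^+_{C,\theta,q}$ and $\chi^-_{C,\theta,q}$ have the same cost. Exchanging one for the other turns out to be the only freedom in the problem.

\begin{theorem}[\bf\textit{All minimizers}]\label{thm:structure}
Assume \eqref{eq:A}. Let the data be admissible and let $\gamma$ be an optimal flow of finite cost. A feasible flow $\gamma'$ is optimal if and only if there are finite measures $m_C\ge0$, indexed by the taut circuits, such that the positive and negative parts of $\gamma'-\gamma$ are
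\begin{equation}\label{eq:decomp}
(\gamma'-\gamma)^\pm=\sum_C\int\chi^\pm_{C,\theta,q}\;m_C(d\theta,dq).
\end{equation}
\end{theorem}

\begin{proof}
If \eqref{eq:decomp} holds, the two parts have equal cost. This cost is finite because $(\gamma'-\gamma)^-\le\gamma$. So $\gamma'$ is optimal. Conversely, let $\gamma'$ be optimal, and take $\delta$, $\phi^n$ and $N$ as above.

\emph{Step 1: orientation.} Write $\delta=\epsilon|\delta|$ with a Borel sign $\epsilon\in\{\pm1\}$. Orient a move $\omega$ along its arc if $\epsilon(\omega)=1$, and against it otherwise. Let $\alpha(\omega)$ and $\beta(\omega)$ be its initial and final endpoints in this orientation. Subtracting the constraints \eqref{eq:cons} for $\gamma$ and $\gamma'$ gives $\alpha_\sharp|\delta|=\beta_\sharp|\delta|$.

Let $B\subseteq\calA\times I$ consist of the points $(\vout,t)$ with $\mu_v(\{t\})>0$ and the points $(\vin,t)$ with $\nu_v(\{t\})>0$. It is countable. By \eqref{eq:cons}, the measure $\alpha_\sharp|\delta|$ has no atom outside $B$. Collapse $B$ to a single point, and write $\bar\alpha,\bar\beta$ for the resulting endpoint maps. Call a measure $\eta\ge0$ on moves \emph{closed} if $\bar\alpha_\sharp\eta=\bar\beta_\sharp\eta$. Then $|\delta|$ is closed.

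A \emph{piece} is a closed measure of the form $\int(\chi^+_{C,\theta,q}+\chi^-_{C,\theta,q})\,dm$, where $C$ is taut and, for $m$-almost every $(\theta,q)$, the sign $\epsilon$ equals $\epsilon_i$ on the $i$th move of $C(\theta,q)$ for all $i$. Steps 2--4 show that every nonzero closed $\eta\le|\delta|$ dominates a nonzero piece.

\emph{Step 2: exceptional times.} Let $\Theta$ be the countable set of times that occur in $B$. Consider the tight timed chains $C(\theta,q)$ with distinct ports and $\theta\in\Theta$ for which
\begin{equation}\label{eq:bad}
\big(h_k\ne0\text{ and }t_k\in\Theta\big)\qquad\text{or}\qquad h_ih_{i+1}<0\text{ for some }i.
\end{equation}
There are only countably many of them. Indeed, there are countably many pairs $(C,\theta)$. In the first case, $q=(t_k-\theta)/h_k$ has countably many possible values. In the second case, the chain contains a tight move $(e,\theta-qb,\theta+qb')$, where $e$ and $b,b'>0$ depend only on $C$. By Lemma~\ref{lem:mono}(a), this happens for at most one $q$. Let $N^*$ be the countable set formed by $N$, $\Theta$ and all the times $t_i$ of these timed chains.

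\emph{Step 3: a random walk.} Put $\hat\eta=\eta/\|\eta\|$. Given a move $\omega$, draw the next move from $\hat\eta$ conditioned on $\bar\alpha=\bar\beta(\omega)$. Since $\eta$ is closed, this Markov kernel preserves $\hat\eta$. We obtain a stationary sequence $(\omega_j)_{j\in\mathbb Z}$ of moves of law $\hat\eta$ with $\bar\beta(\omega_j)=\bar\alpha(\omega_{j+1})$. Almost surely, all these moves are tight, and every endpoint outside $B$ has its time outside $N^*$. Also, no gate move has an endpoint in $B$, because the measures on gates are atomless. Fix such a realization.

Cut the sequence at each visit to $B$, and call the resulting finite or infinite segments \emph{runs}. Consecutive moves in a run share an endpoint outside $B$. They are different moves, since $\alpha(\omega)\ne\beta(\omega)$. Each point of $\calX\times I$ is an endpoint of only one gate move, so gate moves are never consecutive. They also cannot begin or end a run. Hence every point of a run is an endpoint of a tight edge move. By Lemma~\ref{lem:pace}, all edge moves of a run have the same pace. Thus every finite part of a run is a tight timed chain, whose signs $\epsilon_i$ agree with $\epsilon$.

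\emph{Step 4: finding a taut circuit.} Suppose first that some run visits a port twice. Take a shortest part of it that begins and ends at the same port. By Lemma~\ref{lem:return}, this part returns at its starting time and satisfies (T1) and (T3). Its ports are otherwise distinct. Its arcs are distinct too: this is automatic if it has three or more moves, and if it has two, a repeated arc would be a repeated move. So it is a timed taut cycle.

Suppose next that no run visits a port twice. Then each run is a finite timed chain with distinct ports and both ends in $B$. It has $k\ge2$ by \eqref{eq:A}. Its inner times $t_1,\dots,t_{k-1}$ lie outside $N^*$, so \eqref{eq:bad} fails. Hence $h_k=0$, and consecutive heights never have opposite signs. No inner height vanishes, since otherwise $t_i=t_0\in\Theta$. With Lemma~\ref{lem:return}, the run is a timed taut link.

There are countably many positions in the sequence and finitely many taut circuits. So there are $j$ and $C$ such that, with positive probability, $(\omega_{j+1},\dots,\omega_{j+k})$ is some $C(\theta,q)$ with matching signs, and with both ends in $B$ if $C$ is a link. On this Borel event, $(\theta,q)$ is a Borel function of the block, since it is determined by any edge move. Let $m$ be $\|\eta\|$ times the image under $(\theta,q)$ of the probability restricted to the event. Then $\int(\chi^++\chi^-)\,dm$ is a nonzero piece. It is at most $\eta$, because the $k$ moves lie on distinct arcs and each has law $\hat\eta$.

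\emph{Step 5: exhaustion.} Start with $\eta_0=|\delta|$. Obtain $\eta_{n+1}$ from $\eta_n$ by subtracting a piece below $\eta_n$ whose mass is at least half the supremum of the masses of such pieces. The subtracted masses are summable, so these suprema tend to $0$. The decreasing limit $\eta_\infty$ is closed and dominates no nonzero piece. Hence $\eta_\infty=0$. Grouping the pieces by circuit and separating the two signs gives \eqref{eq:decomp}.
\end{proof}

\subsection{The uniqueness criterion}

\begin{theorem}[\bf\textit{Uniqueness}]\label{thm:unique}
Let $\calG$ be a weighted directed graph and let $\calA$ satisfy \eqref{eq:A}. The following are equivalent.
\begin{enumerate}
\item[(i)] For all admissible data of finite value, the optimal flow is unique.
\item[(ii)] There is no taut circuit.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:exist} and Theorem~\ref{thm:structure} show that (ii) implies (i). Conversely, let $C$ be a taut circuit. We construct admissible data with two optimal flows.

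Choose a nondegenerate compact segment $S$ of pairs $(\theta,q)$ with $q>0$ and all $t_i=\theta+qh_i$ in $I$. This is possible with $\theta$ near $t_f/2$ and $q$ small. For a cycle we keep $q$ fixed on $S$, and for a link we keep $\theta$ fixed. Let $m_1,m_2$ be the uniform probability measures on the two halves of $S$, and put
\[
\gamma=\int\chi^+_{C,\theta,q}\,dm_1+\int\chi^-_{C,\theta,q}\,dm_2,\qquad
\gamma'=\int\chi^-_{C,\theta,q}\,dm_1+\int\chi^+_{C,\theta,q}\,dm_2 .
\]
These measures have finite cost and differ on every edge of $C$. Let $\rho_i$ be the image of $m_1+m_2$ under $t_i$, and let $W_i$ be its support. Then $\rho_i$ has a bounded density, except at the two ends of a link.

\emph{The data.} If two arcs of $C$ leave $x_i$, then $x_i$ is an exit port $\vout$, and we set $\mu_v=\rho_i$. If two arcs of $C$ enter $x_i$, then $x_i$ is an entry port $\vin$, and we set $\nu_v=\rho_i$. The first and last arcs of a link are edges. Its ends are both exit ports if its inner heights are positive, and both entry ports if they are negative. We give each end a unit atom at time $\theta$, as a departure or an arrival respectively. If $a_i$ is the gate of $v$, we let $r_v$ be the density of $\rho_i$. All other profiles and capacities are zero.

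These data are admissible. At every port of $C$ that received no profile, one arc of $C$ enters and one leaves, and the two have the same sign. It follows that $\gamma$ and $\gamma'$ are both feasible. Moreover, by \eqref{eq:cons}, every feasible flow uses only ports of $C$, and uses $x_i$ only at times in $W_i$.

\emph{Optimality.} It suffices to find bounded functions $\phi_i$ on $W_i$ that agree across each gate of $C$ and satisfy
\begin{equation}\label{eq:cert}
\phi_j(t)-\phi_i(s)\le c_e(s,t)\qquad\text{for each edge $e$ from $x_i$ to $x_j$, $s\in W_i$, $t\in W_j$,}
\end{equation}
with equality on the edge moves of $C(\theta,q)$ for $(\theta,q)\in S$. Indeed, by \eqref{eq:cons} the total integral of the left-hand side is then the same for all feasible flows. It is a lower bound for the cost, and $\gamma,\gamma'$ attain it. We need only check \eqref{eq:cert} for $s<t$.

For a cycle, take $\phi_i(t)=2h_i/q-t/q^2$. By (T3) and the arithmetic--geometric mean inequality,
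\begin{equation}\label{eq:affine}
\phi_j(t)-\phi_i(s)\le\frac{2\ell_e}{q}-\frac{t-s}{q^2}\le\frac{\ell_e^2}{t-s},
\end{equation}
with equality when $h_j-h_i=\ell_e$ and $t-s=q\ell_e$.

For a link, take $\phi_i(t)=h_i^2/(t-\theta)$, reading $0/0$ as $0$ at the two ends. If the inner heights are positive, then $\theta\le s<t$ and $0<h_j\le h_i+\ell_e$. The Cauchy--Schwarz inequality gives
\[
\frac{h_j^2}{t-\theta}\le\frac{(h_i+\ell_e)^2}{(s-\theta)+(t-s)}\le\frac{h_i^2}{s-\theta}+\frac{\ell_e^2}{t-s}.
\]
If they are negative, then $s<t\le\theta$ and $|h_i|\le|h_j|+\ell_e$. The same inequality gives $h_i^2/(\theta-s)\le h_j^2/(\theta-t)+\ell_e^2/(t-s)$. In both cases \eqref{eq:cert} holds. Equality on $C(\theta,q)$ follows from $\phi_i(t_i)=h_i/q$.
\end{proof}

\begin{corollary}[\bf\textit{Generic and path-wise uniqueness}]\label{cor:generic}
Assume \eqref{eq:A}, and consider admissible data of finite value.
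\begin{enumerate}
\item[(a)] If $\sum_e z_e\sqrt{w(e)}\ne0$ for every nonzero $z\in\{-1,0,1\}^{\calE}$, then the optimal flow is unique. The excluded weights form a closed null set that does not depend on the data.
\item[(b)] Suppose that the optimal flow is unique, and that each source-to-sink path has an edge lying on no other such path. Then Problem~\ref{prob:path} has a unique optimal plan.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), no circuit satisfies (T1). In (b), the marginal of $\pi^{(\bp)}$ on the private edge $e$ of $\bp$ must be $\gamma_e$. By Lemma~\ref{lem:mono}(a), apart from countably many values, either time of a tight move on a given edge determines the other through a nondecreasing function. Crossing times at intermediate nodes have atomless laws. So the two times on $e$ almost surely determine all the other times along $\bp$, through functions that depend only on $\gamma$.
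\end{proof}

On a line graph with at least one intermediate node, let $\calA$ consist of the exit port of the source and the entry port of the sink. The split graph has no cycle, and the chain joining these two ports is not balanced. Theorem~\ref{thm:unique} and part (b) thus recover \cite[Theorem 2]{djk}, with time-varying capacities allowed.

\begin{remark}[\bf\textit{Complexity of the criterion}]
For $\calA=\emptyset$ and integer lengths written in binary, deciding property (i) is coNP-complete. A taut circuit is a short certificate of failure. For hardness, take a subset-sum instance with positive integers $a_1,\dots,a_n$ and target $b$. Put $n$ blocks in series, the $i$th made of two parallel two-edge routes of lengths $2$ and $2+a_i$. Add a two-edge route of length $2n+b$ from the first node to the last. No cycle of the split graph has a chord, and a balanced cycle exists exactly when some of the $a_i$ sum to $b$.
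\end{remark}

\section{Coupled DA constraints: purity and uniqueness on general graphs}\label{sec:coupled}

We now prescribe the joint law of departure and arrival times for each origin--destination pair. Let $P_{da}$ be the projection $(t_0,\dots,t_m)\mapsto(t_0,t_m)$, acting on points and on measures.

\begin{problem}[\bf\textit{Coupled DA on a network}]\label{prob:coupled}
Let $\calP$ be any prescribed family of paths, and let $\mu^{u,v}\ge0$, for $u,v\in\calV$, be finite measures on $I^2$. Among plans on $\calP$ that respect the capacities, minimize the cost subject to
\[
\sum_{\bp\in\calP\text{ from $u$ to $v$}}P_{da}\pi^{(\bp)}=\mu^{u,v},\qquad u,v\in\calV.
\]
\end{problem}

We order vectors of times coordinatewise. An \emph{antichain} in $I^2$ is a set with no two distinct comparable points, that is, the graph of a strictly decreasing function on a subset of $I$.

\begin{definition}[\bf\textit{Order-diffuse law}]
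A measure on $I^2$ is \emph{order-diffuse} if it vanishes on every Borel antichain.
\end{definition}

Absolutely continuous laws are order-diffuse, by Fubini's theorem. So are atomless laws carried by a totally ordered set, since such a set meets an antichain at most once. These include fixed travel durations and common deadlines, with atomless departures.

\begin{theorem}[\bf\textit{Purity and uniqueness}]\label{thm:coupled}
Suppose that Problem~\ref{prob:coupled} has finite value and that every $\mu^{u,v}$ is order-diffuse. Then a minimizer exists. In every minimizer, the crossing times along each path $\bp$ are a nondecreasing Borel function of the DA pair, defined $P_{da}\pi^{(\bp)}$-almost everywhere. Two minimizers with the same route shares $(P_{da}\pi^{(\bp)})_{\bp\in\calP}$ coincide. In particular, the minimizer is unique if $\calP$ contains at most one path for each origin--destination pair.
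\end{theorem}

\begin{proof}
The feasible set is weak-$*$ compact and the cost is lower semicontinuous, so a minimizer exists. Fix one, and fix a path $\bp$ with $m\ge2$ edges, the case $m=1$ being trivial. Write $\pi=\pi^{(\bp)}$ and $c=c^{(\bp)}$.

The measure $\pi$ is optimal among those with the same DA marginal and the same crossing-time marginals. Apply Lemma~\ref{lem:dual} with $\calB$ a single point, and pass to a subsequence. We get functions
\[
U^n(X)=\psi^n(X_0,X_m)+\sum_{0<i<m}\lambda^n_i(X_i)\le c(X),\qquad X\in I^{m+1},
\]
such that $\pi$ is concentrated on the Borel set $\Gamma=\{X\mid c(X)<\infty,\ U^n(X)\to c(X)\}$. Let $X,Y\in\Gamma$, and obtain $X',Y'$ by swapping some of their intermediate coordinates. The sum of the two values of $U^n$ is unchanged, so
\begin{equation}\label{eq:swap}
c(X')+c(Y')\ge c(X)+c(Y),\quad\text{and equality implies }X',Y'\in\Gamma.
\end{equation}

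\emph{Step 1.} We claim that for $0<i<m$ and $t$ outside a countable set $N$, all $X\in\Gamma$ with $X_i=t$ give the same value to
\[
\partial_ic(X)=-\frac{w(e_i)}{(X_i-X_{i-1})^2}+\frac{w(e_{i+1})}{(X_{i+1}-X_i)^2}.
\]
Otherwise, for some $i$ and uncountably many $t$, choose $X,Y\in\Gamma$ with $X_i=Y_i=t$ and $\partial_ic(X)\ne\partial_ic(Y)$. As in Lemma~\ref{lem:pace}, we find chosen pairs $(X^j,Y^j)\to(X,Y)$ with $d_j:=X^j_i-X_i\ne0$. Swap the $i$th coordinates of $X$ and $Y^j$. As $c$ is $C^1$ near $X$ and $Y$, \eqref{eq:swap} gives $d_j(\partial_ic(X)-\partial_ic(Y))\ge o(|d_j|)$. Swapping those of $Y$ and $X^j$ gives the same bound with $X$ and $Y$ interchanged. Hence $\partial_ic(X)=\partial_ic(Y)$, a contradiction.

The crossing-time marginals are atomless. By inner regularity, $\pi$ is therefore concentrated on a $\sigma$-compact set $K\subseteq\Gamma$ whose points have no intermediate coordinate in $N$.

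\emph{Step 2.} Let $X,Y\in K$ with $P_{da}X\le P_{da}Y$ and $P_{da}X\ne P_{da}Y$. We claim that $X\le Y$. Put $\Delta=X-Y$. The coordinatewise minimum $X\wedge Y$ and maximum $X\vee Y$ arise by swapping intermediate coordinates. The swap leaves the total cost on $e_i$ unchanged if $\Delta_{i-1}\Delta_i\ge0$, and lowers it strictly otherwise, by \eqref{eq:monge}. So \eqref{eq:swap} gives $\Delta_{i-1}\Delta_i\ge0$ for all $i$, and $Z:=X\wedge Y\in\Gamma$.

Assume $\Delta_0<0$. The case $\Delta_m<0$ is the same with the indices reversed. If the claim fails, let $i+1$ be the first index at which $\Delta$ is positive. Then $\Delta_i=0$, so $0<i<m$ and $\Delta_{i-1}\le0$. Thus $Z_{i-1}=X_{i-1}$, $Z_i=X_i\notin N$ and $Z_{i+1}<X_{i+1}$. It follows that $\partial_ic(Z)\ne\partial_ic(X)$, contrary to Step 1.

\emph{Step 3.} For $0<i<m$ and rational $b$, consider the $\sigma$-compact set
\[
S_{i,b}=P_{da}\big(K\cap\{X_i>b\}\big)\cap P_{da}\big(K\cap\{X_i<b\}\big).
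\]
If it contained distinct points $z\le z'$, we could choose $X\in K$ over $z$ and $Y\in K$ over $z'$ with $X_i>b>Y_i$. This contradicts Step 2. So $S_{i,b}$ is an antichain, and it is null for $P_{da}\pi\le\mu^{u,v}$. Over each point of $P_{da}K\setminus\bigcup_{i,b}S_{i,b}$ lies exactly one point of $K$. This defines a map, which is Borel because the sets $P_{da}(K\cap\{X_i<b\})$ are $\sigma$-compact. It is nondecreasing by Step 2.

Finally, apply this conclusion to the average of two minimizers. On each path, both are then concentrated on the graph of one map. If their route shares agree, they coincide.
\end{proof}

\begin{remark}[\bf\textit{A hypothesis on the DA law is needed}]\label{rem:antichain}
Take a line graph with one intermediate node, equal weights, $t_f=4$ and a constant capacity $r\ge1$. Let the DA pair be $(U,4-U)$, with $U$ uniform on $[0,1]$. The value is finite, as one sees by taking $t_1$ uniform on $[3/2,5/2]$. The reflection $t_1\mapsto4-t_1$ preserves cost and feasibility. A unique and pure minimizer would therefore have $t_1=2$ almost surely, which violates the capacity bound. So \cite[Proposition 2 and Theorem 4]{djk}, which place conditions on the cost alone, require a further assumption on the law, even when it is atomless.
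\end{remark}

\section{Examples}\label{sec:examples}

All examples below concern independent DA constraints.

\subsection{Parallel routes}
Join one source to one sink by internally disjoint routes, each with an intermediate node. The taut circuits are the pairs of routes with equal sums $\sum_e\sqrt{w(e)}$. Two routes with weights $(1,7)$ and $(4,4)$ have the same total weight, yet the optimal plan is unique for all profiles and capacities of finite value.

The weights $(1,9)$ and $(4,4)$ give two routes of length $4$, and uniqueness fails even with $r\equiv1$. Let departures be uniform on $[0,1]$ and arrivals uniform on $[4,5]$, with unit mass. A journey of duration $\tau$ costs at least $16/\tau$, so the value is at least $4$ by Jensen's inequality. Either route attains this at pace $1$. If we add a direct edge of weight below $16$, the balanced cycle violates (T3), and the optimal flow becomes unique for all atomless data of finite value.

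\subsection{Atoms}
Let two sources be joined to one intermediate node by edges of equal weight. If both may release atoms, these edges form a taut link. Thus atoms can destroy uniqueness on a tree.

Assumption \eqref{eq:A} cannot be dropped. Join two sources directly to two sinks by four edges with any weights. Place unit atoms at departure times $s_1,s_2$ and arrival times $t_1,t_2$. The difference between the costs of the two matchings is continuous on the convex region $\max_i s_i<\min_j t_j$. It tends to $+\infty$ or $-\infty$ when exactly one of the four durations tends to $0$, and both signs occur. So it vanishes somewhere, and there both matchings are optimal.

\subsection{Flows and plans}
Let two sources feed one node that feeds two sinks, with any weights. Choose the data so that equal streams run along all four edges at pace $1$ and cross the node during the same interval. The prices in \eqref{eq:affine} show that this flow is optimal. Either pairing of sources with sinks realizes it. This is why Theorem~\ref{thm:unique} is stated for flows, and why Corollary~\ref{cor:generic}(b) needs a condition on the paths.

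\section{Conclusion}\label{sec:conclusion}

For independent DA constraints, uniqueness of the optimal flow for all data is equivalent to a finite condition on the square roots of the weights, and every failure of uniqueness comes from constant-speed exchanges along taut circuits. For coupled DA constraints with order-diffuse laws, the route shares determine the whole schedule. Two questions remain open. The first is a criterion for independent constraints when only a prescribed subfamily of paths is allowed, so that journeys can no longer be spliced. The second is whether, for coupled constraints, the route shares themselves are unique for generic weights.

\end{document}
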